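# Pattern Languages Cannot Be Learned in Polynomial Expected Time from I.I.D. Substitutions of Full Support

Claude

*Autonomous unpublished manuscript*

The average-case complexity of exactly identifying a nonerasing pattern language from positive data is studied. Examples are produced by substituting independent random strings, all with the same distribution, for the variables of the target pattern. We show that no learner has polynomial expected total learning time under the uniform distribution, or under any other fixed distribution of full support. Patterns of length at most $n$ require $n^{\Omega(\log\log n)}$ examples, even if no variable is repeated and the learner knows the distribution and has unlimited memory and computing power. Instead of full support, it suffices that some string can be formed from two different numbers of substitution strings. For these distributions, this answers in the negative the question of Case, Jain, Lange, and Zeugmann whether bounded unions of pattern languages have time efficient iterative learners. Among distributions that have finite mean length and give every letter positive probability, efficient learning is possible exactly when all substitutions have length one. Finally, if the distribution is unknown and may depend on the number of variables, then the exponential bound of the Lange–Wiehagen algorithm is optimal up to a polynomial factor.

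## 1. INTRODUCTION

A pattern is a string of constants and variables. Its language consists of the strings obtained by replacing the variables with nonempty strings of constants. Angluin (1980) proved that these languages are learnable from positive data in the sense of Gold (1967). Lange and Wiehagen (1991) gave an *iterative* learner for them, i.e., one that uses only its last hypothesis and the current example. Case, Jain, Lange, and Zeugmann (1999) showed that, for every $k$, the class $PAT(k)$ of unions of at most $k$ pattern languages is iteratively learnable as well.

Case *et al.* (1999) then asked for *time efficient* iterative learners for $PAT(k)$, and noted that none was known even for $k=1$. Each update of the Lange–Wiehagen algorithm is fast, but the algorithm must wait for examples of minimum length. Its expected total learning time is therefore exponential in the number of variables (cf. Zeugmann, 1998; Rossmanith and Zeugmann, 1998). A better learner would have to exploit the long examples that it sees in the meantime.

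This has been achieved, under distributional assumptions, for one-variable patterns (Reischuk and Zeugmann, 2000) and for a subclass of the erasing regular patterns (Case *et al.*, 2006). On the negative side, Schapire (1990) proved a conditional hardness result for distribution-free prediction. To our knowledge, no superpolynomial lower bound valid for all learners was known for random substitutions.

Our results are as follows. Call a distribution of substitution strings *ambiguous* if some string is a concatenation of $i$ strings from its support and also of $j\ne i$ such strings. Every distribution of full support is ambiguous.

Theorem 1 says that, for every fixed ambiguous distribution, there are two patterns of length at most $n$, without repeated variables, whose languages differ but whose example distributions are at distance $n^{-\Omega(\log\log n)}$. Hence no learner, iterative or not, is time efficient under such a distribution. Corollary 2 turns this into a dichotomy for distributions of finite mean length that give every letter positive probability. Theorem 4 gives an exponential lower bound when the distribution is unknown and may depend on the number of variables.

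The idea behind Theorem 1 is this. Ambiguity makes it hard to count the blocks in a long concatenation of random blocks. Suppose that $N$ blocks cannot be told reliably from $N+1$, and that two kinds of block differ by $\varepsilon$. We combine them into two new kinds of block whose parameters are about $N^4$ and $\varepsilon^4N^{-1/2}$. The extra factor $N^{-1/2}$ arises because the observer cannot locate the remaining difference. Each step thus increases $\log(1/\varepsilon)/\log N$ by a constant, and there is room for order $\log\log n$ steps.

The closest earlier work concerns *trace reconstruction*, where a word is to be recovered from copies with random deletions. Holden and Lyons (2020) and Chase (2021) obtained polynomial lower bounds by shifting one defect in a periodic word, and our construction starts with this device. OpenAI (2026) proved the lower bound $n^{\Omega(\log\log n)}$ for deletions. This order of growth therefore appeared there first, and we claim no priority for the general plan of a recursion through $\log\log n$ scales. Such a recursion also underlies the upper bound of Burudgunte *et al.* (2026).

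We use none of these results. The constants of a pattern are never deleted, and we know no reduction from the deletion problem. Moreover, we treat arbitrary ambiguous distributions, for which no explicit likelihood formula is available. We do borrow a device from proofs of the zero-two law (Ornstein and Sucheston, 1970; Foguel, 1971), and the nesting of words with equal power sums (cf. Dudík and Schulman, 2003).

## 2. PRELIMINARIES

We fix a finite alphabet $\Sigma$ with at least two letters. The symbol $\log$ denotes the binary logarithm.

### 2.1. Learning Patterns from Random Examples

A *pattern* $\pi$ is a nonempty string of letters and variables, and $|\pi|$ is its length. It is *regular* if no variable occurs twice. The language $L(\pi)$ is obtained by substituting strings from $\Sigma^+$ for the variables, with equal strings for equal variables.

Let $\mathcal D$ be a probability distribution on $\Sigma^+$. Drawing the string for each variable independently from $\mathcal D$ gives a distribution $\mathcal D_\pi$ on $L(\pi)$. The *uniform distribution* is $\mathcal D(w)=(2|\Sigma|)^{-|w|}$.

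DEFINITION 1. $\mathcal D$ is *ambiguous* if, for some $1\le i<j$, there is a string that is a concatenation of $i$ strings from the support of $\mathcal D$ and also of $j$ such strings.

A *learner* receives independent examples from $\mathcal D_\pi$ and outputs a hypothesis after each one. It may be randomized or noncomputable, and it may use any hypothesis space. Its *convergence stage* is the least $t$ such that all hypotheses from the $t$th on describe $L(\pi)$, or $\infty$ if there is no such $t$. The *total learning time* of an algorithm is the time it spends until it settles on a correct hypothesis. This is at least the convergence stage.

### 2.2. Calculating with Distributions

A *measure* is a function $\mu:\Sigma^*\to\mathbb R$ with $\|\mu\|=\sum_w|\mu(w)|<\infty$. Its *mass* is $\sum_w\mu(w)$. A *distribution* is a nonnegative measure of mass 1. Absolute values and inequalities are pointwise.

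We multiply measures by $(\mu\nu)(w)=\sum_{xy=w}\mu(x)\nu(y)$. For distributions, this is concatenation of independent strings. The unit $I$ is concentrated on the empty string. We have $|\mu\nu|\le|\mu||\nu|$ and $\|\mu\nu\|\le\|\mu\|\|\nu\|$.

For a binary word $w$ and distributions $A,B$, let $w(A,B)$ be the product obtained by replacing 0 with $A$ and 1 with $B$. Replacing $A$ and $B$ by distributions within distance $\delta$ of them changes $w(A,B)$ by at most $|w|\delta$.

We write $\mu\le\nu+[\delta]$ if the positive part of $\mu-\nu$ has norm at most $\delta$. Such inequalities can be added, chained, and multiplied by positive constants. We need three tools.

*Clipping.* Let $A,B$ be distributions with $|B-A|\le\varepsilon A+[\delta]$, where $\varepsilon\le1/2$. Then some distribution $B'$ satisfies $|B'-A|\le2\varepsilon A$ and $\|B'-B\|\le2\delta$. Indeed, truncate $B-A$ pointwise to $[-\varepsilon A,\varepsilon A]$. The result $\mu$ has a mass $c$ with $|c|\le\min\{\varepsilon,\delta\}$, and we take $B'=A+\mu-cA$.

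*Burkholder's inequality* (Burkholder, 1988, combined with Minkowski's inequality). For martingale differences $d_j$ and $p\ge2$,
$$\Big\|\sum_j d_j\Big\|_{L^p}\le(p-1)\Big(\sum_j\|d_j\|_{L^p}^2\Big)^{1/2}.$$

*The Lovász local lemma* (cf. Alon and Spencer, 2016, Chapter 5). Let $0<x<1$. Suppose that each of $n$ events has probability at most $x(1-x)^d$ and is mutually independent of all but at most $d$ of the others. Then, with probability at least $(1-x)^n$, none occurs.

## 3. RESULTS

We begin with the known upper bound. Let $\alpha$ be the probability that a substitution has length one. Let $\beta$ be the probability that two independent substitutions are equal, given that both have length one.

PROPOSITION 1 (Rossmanith and Zeugmann, 1998). *Suppose that $\alpha>0$ and $\beta<1$. For a pattern with $v$ variables and expected example length $\Lambda$, the Lange–Wiehagen algorithm has expected total learning time $O(\alpha^{-v}\Lambda\,(1+\log_{1/\beta}(v+1)))$.*

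Our main result shows that no algorithm can replace this bound by a polynomial.

THEOREM 1. *Let $\mathcal D$ be ambiguous. For all sufficiently large $n$ there are regular patterns $\pi,\pi'$ with $|\pi|=|\pi'|\le n$ and $L(\pi)\ne L(\pi')$ such that*
$$\|\mathcal D_\pi-\mathcal D_{\pi'}\|\le n^{-(\log\log n)/120}.$$
*On at least one of them, any given learner has expected convergence stage at least $\frac14n^{(\log\log n)/120}$.*

Since $PAT(k)$ contains all pattern languages, the bound applies to every learner for $PAT(k)$, for every $k\ge1$.

COROLLARY 2. *Let $\mathcal D$ have finite mean length and give every letter positive probability. The pattern languages are learnable under $\mathcal D$ in expected total time polynomial in $|\pi|$ if and only if $\mathcal D$ is concentrated on single letters.*

*Proof.* If $\mathcal D$ is concentrated on letters, apply Proposition 1 with $\alpha=1$. Otherwise its support contains a string $w$ with $|w|>1$. This string is a concatenation of one support string and also of $|w|$ support strings, so Theorem 1 applies. Q.E.D.

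We derive Theorem 1 from a statement about products of two distributions.

THEOREM 3. *Let $X,Y$ be distributions. Suppose that $Y\le CX$ for some constant $C$, and that the supports of $X^h$ and $X^{h+1}$ intersect for some $h$. Then, for all sufficiently large $n$, there are distinct binary words $w,w'$ of length at most $n$, each a rearrangement of the other, with*
$$\|w(X,Y)-w'(X,Y)\|\le n^{-(\log\log n)/110}.$$

*Proof of Theorem 1 from Theorem 3.* Take $i<j$ from Definition 1, and set $d=j-i$ and $X=\mathcal D^d$. The supports of $X^i=\mathcal D^i\mathcal D^{di-i}$ and $X^{i+1}=\mathcal D^j\mathcal D^{di-i}$ intersect. Let $Y$ be concentrated on a string $y$ with $X(y)>0$. Then $Y\le X/X(y)$ and $|y|\ge d$.

Apply Theorem 3 with $\lfloor n/|y|\rfloor$ in place of $n$. In $w$ and $w'$, replace each 0 by $d$ new variables and each 1 by $y$. This gives regular patterns $\pi,\pi'$ of equal length at most $n$, with $\mathcal D_\pi=w(X,Y)$ and $\mathcal D_{\pi'}=w'(X,Y)$. The distance bound follows for large $n$. At some position one pattern has a constant and the other a variable. Their sets of shortest strings therefore differ, and so $L(\pi)\ne L(\pi')$.

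Let $t=\lfloor n^{(\log\log n)/120}\rfloor$. The two laws of the first $t$ examples have total variation distance at most $1/2$. Hence, for one of the two targets, the $t$th hypothesis is wrong with probability at least $1/4$. In that event the convergence stage is at least $t+1$. Q.E.D.

Subsections 3.1 through 3.4 prove Theorem 3. Throughout, the positive integer $\lambda$ is a precision parameter. "Large $\lambda$" means that $\lambda$ exceeds a suitable constant, which in Subsection 3.4 may depend on $X$ and $Y$.

### 3.1. Mixing Distributions

The next definition says that a long power of $A$ contains many factors that are present or absent according to fair coins.

DEFINITION 2. Let $N$ be a positive integer. A distribution $A$ is *$N$-mixing* if, for all integers $k\ge1$ and $g\ge Nk$, there is a measure $Q\ge0$ with $\|Q\|\le1$ and
$$\|A^g-QV^k\|\le2^{-k},\qquad\text{where }V=(I+A)/2.$$

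This property persists when $N$ is increased.

LEMMA 1. *Suppose that $0\le Z\le\min\{A^h,A^{h+1}\}$ and that $Z$ has mass $\gamma>0$. Then $A$ is $N$-mixing for all $N\ge16(h+1)/\gamma$. In particular, if $\|A^h-A^{h+1}\|\le1$, then $A$ is $32(h+1)$-mixing.*

*Proof.* We have $A^{h+1}\ge Z$ and $A^{h+1}=A^hA\ge ZA$. Averaging gives $A^{h+1}=ZV+E$, where $E\ge0$ has mass $1-\gamma$. Since $A$ and $V$ commute,
$$QV^jA^{h+1}=QZV^{j+1}+QEV^j$$
for every $Q$. Put $r=\lfloor g/(h+1)\rfloor$. Starting from $A^{g-r(h+1)}$ and applying this identity $r$ times gives $A^g=\sum_jQ_jV^j$. Here $Q_j\ge0$, and the masses of the $Q_j$ form the binomial law with parameters $r,\gamma$.

If $g\ge Nk$, then $\gamma r\ge15k$. By Chernoff's bound, the terms with $j<k$ have total mass at most $e^{-\gamma r/8}\le2^{-k}$. Take $Q=\sum_{j\ge k}Q_jV^{j-k}$. For the last assertion, note that $\min\{A^h,A^{h+1}\}$ then has mass at least $1/2$. Q.E.D.

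For a polynomial $f$, let $\|f\|_1$ be the sum of the absolute values of its coefficients. If $A$ is $N$-mixing and $g\ge Nk$, then Definition 2 gives
$$\|A^gf(A)\|\le\big\|\big(\tfrac{1+z}2\big)^kf(z)\big\|_1+2^{-k}\|f\|_1.\tag{1}$$

LEMMA 2. *Let $A$ be $N$-mixing, and let $k\ge1$.*

(a) *If $g\ge Nk$ and $u\ge0$, then $\|A^{g+u}-A^g\|\le3u/\sqrt k$.*

(b) *If $\lambda$ is large, $k\ge\lambda^2$, $g\ge2Nk$, and $|u|\le\sqrt k/\lambda$, then $A^{g+u}\le2A^g+[2^{-\lambda}]$.*

*Proof.* Let $b_j=2^{-k}\binom kj$. For $f=z-1$, the right side of (1) is $2\max_jb_j+2^{1-k}\le3/\sqrt k$. Telescoping gives (a).

For (b), apply Definition 2 to $A^{g-|u|}$. Up to errors of norm $2^{-k}$, the measures $A^{g+u}$ and $A^g$ equal $Q\sum_jb_jA^{j+u+|u|}$ and $Q\sum_jb_jA^{j+|u|}$, respectively. Within distance $2\sqrt{k\lambda}$ of $k/2$, consecutive $b_j$ have ratio $\exp(O(\sqrt{\lambda/k}))$. Thus $b_j\le2b_{j+u}$ whenever $|j-k/2|\le\sqrt{k\lambda}$. The other $b_j$ sum to at most $2e^{-2\lambda}$. The total error is at most $2e^{-2\lambda}+3\cdot2^{-k}\le2^{-\lambda}$. Q.E.D.

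Next we replace a power of $A$ by a signed average of many nearby powers. For a finitely supported $\kappa:\mathbb Z\to\mathbb R$, write
$$A^{g;\kappa}=\sum_u\kappa(u)A^{g+u}.$$
We use this notation only when all exponents are nonnegative.

LEMMA 3. *For $1\le\sigma\le2^\lambda$ there is an even function $\kappa=\kappa_\sigma$, supported on $|u|\le16\sigma\lambda$, such that*
$$\sum_u\kappa(u)^2\le\frac1\sigma,\qquad\sum_uu^2\kappa(u)^2\le\sigma,\qquad\|\kappa\|_1\le3,\qquad\|\kappa(\cdot+1)-\kappa\|_2\le4\sigma^{-3/2}.$$
*If $A$ is $N$-mixing and $g\ge100N\sigma^2\lambda$, then $\|A^g-A^{g;\kappa}\|\le2^{-\lambda}$.*

*Proof.* Let $\tau$ be the even $2\pi$-periodic function that is 1 on $[0,2/\sigma]$, is 0 on $[3/\sigma,\pi]$, and is linear in between. By Parseval's identity, its Fourier coefficients $c(u)$ satisfy
$$\sum c(u)^2\le1/\sigma,\qquad\sum u^2c(u)^2\le\sigma,\qquad\|c(\cdot+1)-c\|_2\le3\sigma^{-3/2}.$$
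We also have
$$\sum_{u\in\mathbb Z}(1+u^2/\sigma^2)^{-1}\le1+\pi\sigma\le4.2\,\sigma,\tag{2}$$
so Cauchy–Schwarz gives $\|c\|_1\le3$.

Put $\kappa^\circ(u)=c(u)e^{-u^2/(32\sigma^2\lambda)}$, and let $\kappa$ be its restriction to $|u|\le16\sigma\lambda$. The truncated Gaussian factor lies in $[0,1]$ and changes by at most $1/\sigma$ between consecutive integers. This proves the four inequalities. Moreover, $\|\kappa-\kappa^\circ\|_1\le3e^{-8\lambda}$.

The Fourier series of $\kappa^\circ$ at $\theta$ equals $\mathbb E\,\tau(\theta+\xi)$, where $\xi$ is a centered Gaussian of variance $1/(16\sigma^2\lambda)$. It lies in $[0,1]$, and it is at least $1-2e^{-8\lambda}$ for $|\theta|\le1/\sigma$. Let $k=\lceil64\sigma^2\lambda\rceil$. For $1/\sigma\le|\theta|\le\pi$ we have $|\cos(\theta/2)|^k\le e^{-8\lambda}$. Hence the Laurent polynomial
$$\big(\tfrac{1+z}2\big)^k\Big(1-\sum_u\kappa(u)z^u\Big)$$
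has modulus at most $5e^{-8\lambda}$ on the unit circle. It has at most $100\sigma^2\lambda$ coefficients, so their absolute values sum to at most $50\sigma\sqrt\lambda\,e^{-8\lambda}$.

Finally, $g-16\sigma\lambda\ge Nk$. After clearing negative powers, (1) bounds the required norm by $50\sigma\sqrt\lambda\,e^{-8\lambda}+4\cdot2^{-k}\le2^{-\lambda}$. Q.E.D.

### 3.2. Periodic Perturbations

An *$\varepsilon$-perturbation* of $A$ is a measure $E$ of mass 0 with $|E|\le\varepsilon A$. Perturbations placed at different positions of a product are orthogonal in the following sense.

LEMMA 4. *Let $\mu=\sum_Rc_R\mu_R$, where $R$ ranges over distinct $r$-element subsets of $\{1,\dots,t\}$. Suppose that $\mu_R$ is a product of $t$ factors, the $j$th being an $\varepsilon_{R,j}$-perturbation of $A$ if $j\in R$, and $A$ otherwise. Put*
$$a=\Big(\sum_Rc_R^2\prod_{j\in R}\varepsilon_{R,j}^2\Big)^{1/2}.$$

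(a) $\|\mu\|\le a$.

(b) *If $t=g+u$ and the hypotheses of Lemma 2(b) hold, then $|\mu|\le4\lambda^raA^g+[3\cdot2^{-\lambda}\lambda^ra]$.*

*Proof.* Let $x_1,\dots,x_t$ be independent with law $A$. Writing each perturbation as a density times $A$, we get
$$\mu(w)=\mathbb E\big[\Phi\cdot\mathbf 1\{x_1\cdots x_t=w\}\big],\qquad\Phi=\sum_R\Phi_R.$$
Here $\Phi_R$ depends only on the $x_j$ with $j\in R$, has mean zero in each of them, and is bounded by $|c_R|\prod_j\varepsilon_{R,j}$.

For $p\ge2$, every such sum satisfies
$$\|\Phi\|_{L^p}^2\le(p-1)^{2r}\sum_R\sup|\Phi_R|^2.$$
We prove this by induction on $r$, the case $r=0$ being clear. The sums $d_j=\sum_{\max R=j}\Phi_R$ are martingale differences. For fixed $x_j$, the sum $d_j$ has the same form with $r-1$ in place of $r$. Burkholder's inequality completes the induction.

The case $p=2$ gives (a). The case $p=\lambda+1$ gives $\mathbb E[|\Phi|\mathbf 1\{|\Phi|>2\lambda^ra\}]\le2^{-\lambda}\lambda^ra$. Thus $|\mu|\le2\lambda^raA^t+[2^{-\lambda}\lambda^ra]$, and Lemma 2(b) gives (b). Q.E.D.

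The following lemma is the main estimate. It says that a weak periodic perturbation of a mixing distribution is almost invisible. It also says that any further perturbation near the middle is damped.

LEMMA 5. *Let $A$ be $N$-mixing, let $F$ be a distribution with $|F-A|\le\varepsilon A$, and let $\Gamma$ be an $\eta$-perturbation of $A$ with $\eta\le\min\{\varepsilon,1\}$. Let $P,M$ be positive integers and let $s\ge1$. Put $q=2P+1$, $H=M+1$, and $\rho=\varepsilon(8\sqrt H/s)^{1/2}$. Assume that*
$$100Ns^2\lambda\le P\le2^\lambda,\qquad16s\lambda\sqrt H\le P,\qquad\rho\le1/2.\tag{3}$$
*For $S\subseteq\{1,\dots,M\}$ let $W_S=\prod_{j=1}^M(A^PF_jA^P)$, where $F_j=\Gamma$ for $j\in S$ and $F_j=F$ otherwise.*

(a) $\|W_\emptyset-A^{Mq}\|\le8\rho+33H^22^{-\lambda}$.

(b) *Suppose also that $\lambda$ is large, $s=1$, $P\ge N\lambda^{11}$, and $\rho\le\lambda^{-2}$. With $\delta=50H^22^{-\lambda}$, we have*
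$$|W_\emptyset-A^{Mq}|\le\tfrac14A^{Mq}+[\delta].$$
*Moreover, if $\emptyset\ne S\subseteq[H/3,2H/3]$ and $|S|\le\lambda^3$, then*
$$|W_S|\le48H^{-1/4}(2\lambda\eta)^{|S|}A^{Mq}+[\delta].$$

*Proof.* Put $E_j=\Gamma$ for $j\in S$ and $E_j=F-A$ otherwise. Expanding each $F$ as $A+(F-A)$ gives
$$W_S=\sum_{T\supseteq S}A^{g_0}E_{t_1}A^{g_1}\cdots E_{t_r}A^{g_r},\qquad T=\{t_1<\dots<t_r\}.\tag{4}$$
Set $t_0=0$, $t_{r+1}=H$, and $d_i=t_{i+1}-t_i$. For $r\ge1$, the inner gaps are $g_i=d_iq-1$ and the two outer gaps are $g_i=(d_i-1)q+P$. For $r=0$, we have $g_0=Mq$. In all cases $g_i\ge d_iP$.

Let $\sigma_i=s\sqrt{d_i}$ and $\sigma_*=s\sqrt H$, so that $\sum_i\sigma_i^2=\sigma_*^2$. To *smooth* the $i$th gap means to replace $A^{g_i}$ by $A^{g_i;\kappa_{\sigma_i}}$. By (3) and Lemma 3, these two measures differ by at most $2^{-\lambda}$, and every shift $u_i$ that occurs has $|u_i|\le P$. Let $\widetilde W_S$ be the sum (4) with all gaps smoothed.

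Group the terms of $\widetilde W_S$ by $r$ and by the total shift $u=\sum_iu_i$. Within a group, the positions of the perturbations determine the numbers $g_i+u_i$. The residue of $g_i$ modulo $q=2P+1$ is known, and $|u_i|\le P$. Hence these numbers determine $T$ and all the $u_i$, so Lemma 4 applies to each group. Let $a_{r,u}$ be its value of $a$, and let $a_r=\sum_ua_{r,u}$.

CLAIM 1. *Always $a_r\le4\rho^r$. If $s=1$ and $\emptyset\ne S\subseteq[H/3,2H/3]$, then*
$$a_{|S|+e}\le6H^{-1/4}(2\eta)^{|S|}(2\rho)^e.$$

Since the kernels are even, Lemma 3 gives
$$\sum_{u_0,\dots,u_r}\Big(1+\frac{(\sum_iu_i)^2}{\sigma_*^2}\Big)\prod_i\kappa_{\sigma_i}(u_i)^2\le2\prod_i\sigma_i^{-1}.$$
By Cauchy–Schwarz and (2), it follows that
$$a_r^2\le10\,\sigma_*\,\eta^{2|S|}\varepsilon^{2(r-|S|)}s^{-(r+1)}\sum_{T\supseteq S,\ |T|=r}\ \prod_id_i^{-1/2}.\tag{5}$$
For every positive integer $G$, a sum over positive integers $d_i$ satisfies
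$$\sum_{d_0+\dots+d_r=G}\ \prod_id_i^{-1/2}\le(r+1)^{3/2}G^{-1/2}(2\sqrt G)^r\le G^{-1/2}(8\sqrt G)^r.\tag{6}$$
Indeed, some $d_i$ is at least $G/(r+1)$, and each of the others may be summed over $1,\dots,G$. Now use $\eta\le\varepsilon$ in (5) and drop the condition $T\supseteq S$. This gives $a_r^2\le10\rho^{2r}$.

For the second bound, note that $S$ cuts $[0,H]$ into $|S|+1$ intervals, of which the first and the last have length at least $H/3$. There are at most $2^{|S|+e}$ ways to choose how many of the $e$ further points lie in each interval. Applying (6) to each interval bounds the sum in (5) by $2^{|S|+e}(3/H)(8\sqrt H)^e$. Hence $a_{|S|+e}^2\le30H^{-1/2}(2\eta^2)^{|S|}(2\rho^2)^e$. This proves Claim 1.

CLAIM 2. $\|W_S-\widetilde W_S\|\le32H^22^{-\lambda}$.

Smooth the gaps of each term from left to right. Collect the resulting differences according to the indices $i<j$ that bound the gap being smoothed. We obtain
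$$W_S-\widetilde W_S=\sum_{i<j}\widetilde U_i\,R_{ij}\,U_j.$$
The sum runs over $0\le i<j\le H$ with no element of $S$ strictly between $i$ and $j$. The factors are as follows.

- $R_{ij}$ is the difference between the gap and its smoothed version. Its norm is at most $2^{-\lambda}$.
- $U_H=I$. For $j<H$, the measure $U_j$ is $E_j$ followed by the unexpanded part of $W_S$ to the right of $F_j$. Thus $\|U_j\|\le2$.
- $\widetilde U_0=I$. For $i>0$, the measure $\widetilde U_i$ is the smoothed expansion of the part to the left of $F_i$, followed by $E_i$.

The proof of the first bound in Claim 1 applies to this left part with $i$ in place of $H$. By Lemma 4(a), $\|\widetilde U_i\|\le2\sum_{r\ge0}4\rho^r\le16$. There are at most $H^2$ pairs $i<j$, and Claim 2 follows.

For $S=\emptyset$, the part of $\widetilde W_S$ with $r=0$ is within $2^{-\lambda}$ of $A^{Mq}$. The rest has norm at most $\sum_{r\ge1}4\rho^r\le8\rho$. This proves (a).

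We turn to (b). By Claim 1 and Lemma 4(a), the groups with $r>|S|+\lambda$ have total norm at most $2^{-\lambda}$. In the other groups,
$$|u|\le16\lambda(r+1)\sqrt H\le32\lambda^4\sqrt H.$$
The number $k=\lfloor Mq/(2N)\rfloor$ is at least $H\lambda^{11}/4$, so Lemma 4(b) applies to these groups with $g=Mq$.

For $S=\emptyset$, Claim 1 gives $\sum_{r\ge1}4\lambda^ra_r\le32/\lambda\le1/4$. For $S\ne\emptyset$, it gives
$$\sum_r4\lambda^ra_r\le48H^{-1/4}(2\lambda\eta)^{|S|}\le48,$$
where the last step uses $\eta\le\varepsilon\le\rho$. Together with Claim 2, all errors add up to at most $(32H^2+38)2^{-\lambda}\le\delta$. Q.E.D.

### 3.3. Making Two Distributions Closer

DEFINITION 3. Two distributions $A,B$ form an *$(N,\varepsilon)$-pair* if $A$ is $N$-mixing and $|B-A|\le\varepsilon A$.

Let $\lambda$ be large and put $m=\lambda^3$. Since $(m^\lambda+1)^\lambda<2^m$, the pigeonhole principle gives distinct words $b,b'\in\{0,1\}^m$ with
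$$\sum_{i=1}^m(b'_i-b_i)\,i^e=0\qquad(0\le e<\lambda).\tag{7}$$

We define a *round* with exponent $p\in\{20,40\}$, applied to an $(N,\varepsilon)$-pair $(A,B)$. Put $\Delta=B-A$ and expand
$$b'(A,B)-b(A,B)=\sum_{S\subseteq\{1,\dots,m\}}c_S\Pi_S.$$
Here $\Pi_S$ is the product with $\Delta$ at the positions in $S$ and $A$ at the other positions. We have $c_S\in\{-1,0,1\}$, $c_\emptyset=0$, and $c_{\{i\}}=b'_i-b_i$. Set
$$P=N\lambda^p,\qquad\bar A=A^m,\qquad F=b(A,B),\qquad\Gamma=\sum_{|S|\ge2}c_S\Pi_S.$$
The round outputs the words $w=0^{mP}b\,0^{mP}$ and $w'=0^{mP}b'\,0^{mP}$, together with
$$A_1=\bar A^PF\bar A^P,\qquad B_1=\bar A^P(F+\Gamma)\bar A^P.$$

LEMMA 6. *Suppose that $N\le2^{\sqrt\lambda}$ and $\varepsilon^2N\le\lambda^{-60}$. Then $(A_1,B_1)$ is an $(N^2\lambda^{p+5},\lambda^7\varepsilon^2)$-pair. Moreover, $w(A,B)=A_1$ and $\|w'(A,B)-B_1\|\le2^{-\lambda}$.*

*Proof.* From $|\Pi_S|\le\varepsilon^{|S|}\bar A$ we get
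$$|F-\bar A|\le2m\varepsilon\bar A,\qquad|\Gamma|\le m^2\varepsilon^2\bar A.\tag{8}$$
Hence $F\ge\bar A/2$ and $|\Gamma|\le\lambda^7\varepsilon^2F$. Since $\Gamma$ has mass 0, the measure $B_1$ is a distribution, and $|B_1-A_1|\le\lambda^7\varepsilon^2A_1$.

The difference $w'(A,B)-B_1$ consists of the terms with $|S|=1$. Expanding the powers of $A$ inside $\Pi_{\{i\}}$ in powers of $A-I$, we can write it as
$$\sum_{0\le e,f<m}\gamma_{ef}\,A^{mP}(A-I)^e\Delta(A-I)^fA^{mP},\qquad\gamma_{ef}=\sum_i(b'_i-b_i)\binom{i-1}e\binom{m-i}f.$$
By (7), $\gamma_{ef}=0$ for $e+f<\lambda$. In all cases $|\gamma_{ef}|\le m^{1+e+f}$. Lemma 2(a) gives $\|A^P(A-I)\|\le1/(4m)$, and therefore $\|A^{mP}(A-I)^e\|\le(4m)^{-e}$. The whole sum thus has norm at most $m^34^{-\lambda}\le2^{-\lambda}$.

It remains to prove that $A_1$ is mixing. Lemma 2(a) gives $\|\bar A^h-\bar A^{h+1}\|\le1$ for $h=9mN$. By Lemma 1, $\bar A$ is $\bar N$-mixing with $\bar N=N\lambda^4$.

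Put $q=2P+1$ and $M=36q\bar N$. Apply Lemma 5(a) to $\bar A$ and $F$ with $s=1$, once for $M$ periods and once for $M+1$. In both cases $H\le110N^2\lambda^{p+4}$, so the first two conditions in (3) hold. By (8) and $\sqrt H\le P$,
$$\rho^2\le32m^2\varepsilon^2P\le32\lambda^{46}\varepsilon^2N\le\lambda^{-4}.\tag{9}$$
Thus $A_1^M$ and $A_1^{M+1}$ are within $1/4$ of $\bar A^{Mq}$ and $\bar A^{Mq+q}$, respectively. The latter two are within $1/2$ of each other, by Lemma 2(a) with $k=36q^2$. By Lemma 1, $A_1$ is $32(M+1)$-mixing, and $32(M+1)\le N^2\lambda^{p+5}$. Q.E.D.

One round essentially squares both $N$ and $\varepsilon$, which by itself gives only polynomial bounds. The gain appears when two rounds are analyzed together.

LEMMA 7. *Let $(A,B)$ be an $(N,\varepsilon)$-pair with $\varepsilon^2N\le\lambda^{-60}$. Put*
$$N'=N^4\lambda^{115},\qquad\varepsilon'=\lambda^{21}\varepsilon^4N^{-1/2},$$
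*and suppose that $N'\le2^{\sqrt\lambda}$. Then there are an $(N',\varepsilon')$-pair $(A',B')$ and distinct words $w,w'$ of equal length at most $N'$ such that*
$$\|w(A,B)-A'\|\le2^{-\lambda/2},\qquad\|w'(A,B)-B'\|\le2^{-\lambda/2}.$$

*Proof.* Apply a round with exponent 40, and let $P,q,\bar A,F,\Gamma$ refer to this round. It gives an $(N_1,\varepsilon_1)$-pair $(A_1,B_1)$ with $N_1=N^2\lambda^{45}$ and $\varepsilon_1=\lambda^7\varepsilon^2$. Since $\varepsilon_1^2N_1\le\lambda^{-61}$, we may apply a round with exponent 20 to this pair. Call the output $(A_2,B_2)$. By Lemma 6, $A_2$ is $N'$-mixing.

The words of the second round have length $M=m(2N_1\lambda^{20}+1)$. Thus $H=M+1$ satisfies $N^2\le H\le3N^2\lambda^{68}$. Form the measures $W_S$ of Lemma 5 from $\bar A,F,\Gamma,P,M$. Since $B_1-A_1=\bar A^P\Gamma\bar A^P$, the following holds for subsets $S$ of the $m$ middle positions:

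- $A_2$ is $W_\emptyset$ plus a sum of measures $W_S$ over distinct nonempty $S$.
- $B_2-A_2$ is a sum of measures $\pm W_S$ over distinct $S$ with $|S|\ge2$.

The hypotheses of Lemma 5(b) hold with $s=1$. Indeed, $\bar A$ is $N\lambda^4$-mixing, $16\lambda\sqrt H\le28N\lambda^{35}\le P$, and (9) still applies. We use the lemma with $m\Gamma$ in place of $\Gamma$. This is allowed by (8), because $m^3\varepsilon^2\le2m\varepsilon\le1$, and it multiplies $W_S$ by $m^{|S|}$.

Put $U=\bar A^{Mq}$, $\zeta=2\lambda^{10}\varepsilon^2$, and $\delta=50H^22^{-\lambda}$. For the nonempty sets $S$ in question we obtain
$$|W_S|\le48N^{-1/2}(\zeta/m)^{|S|}U+[m^{-|S|}\delta].$$
We sum over $S$, using $\binom mrm^{-r}\le1/r!$ and the bound for $W_\emptyset$. This gives
$$|A_2-U|\le\tfrac12U+[3\delta],\qquad|B_2-A_2|\le48N^{-1/2}\zeta^2U+[\delta].$$
The first inequality implies $U\le2A_2+[6\delta]$. Hence
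$$|B_2-A_2|\le384\lambda^{20}\varepsilon^4N^{-1/2}A_2+[7\delta].$$
Let $A'=A_2$. Clipping yields a distribution $B'$ within $14\delta$ of $B_2$ such that $(A',B')$ is an $(N',\varepsilon')$-pair.

To obtain $w,w'$, substitute the two words of the first round for 0 and 1 in the two words of the second. The results are distinct and have equal length at most $9N^3\lambda^{111}\le N'$. The words of the second round contain at most $m$ ones. By Lemma 6, both distances in the statement are therefore at most $(m+1)2^{-\lambda}+14\delta\le2^{-\lambda/2}$. Q.E.D.

### 3.4. The First Pair

Let $X,Y,C$ be as in Theorem 3. By Lemma 1, $X$ is $N_X$-mixing for some constant $N_X$. The measure $E=Y-X$ is a $C$-perturbation of $X$. In this subsection, implied constants may depend on $N_X$ and $C$.

LEMMA 8. *Let $\lambda$ be large, $P=\lambda^{2000}$, and $A=X^PYX^P$. There is a distribution $B$ within $2^{-\lambda/2}$ of $X^{P+1}YX^{P-1}$ such that $(A,B)$ is a $(\lambda^{2200},\lambda^{-1400})$-pair.*

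*Proof.* Put $q=2P+1$.

CLAIM 1. *$A$ is $\lambda^{2200}$-mixing.*

We apply Lemma 5(a) to $X$ and $Y$ with the smaller precision parameter $\lambda_0=\lceil3\log P\rceil$. Take
$$s=\big(P/(100N_X\lambda_0)\big)^{1/2},\qquad M=\lfloor cP/\lambda_0\rfloor,$$
where $c>0$ is a small constant. For both $M$ and $M+1$ periods we have $H\le2cP/\lambda_0$. Hence $16s\lambda_0\sqrt H\le3\sqrt c\,P$ and $\rho^2\le8C^2\sqrt{200cN_X}$. For small $c$ and large $P$, condition (3) holds and
$$\|A^M-X^{Mq}\|\le\tfrac1{100},\qquad\|A^{M+1}-X^{(M+1)q}\|\le\tfrac1{100}.$$

We have $Mq=\Theta(P^2/\lambda_0)$. By Lemma 2(a), we can therefore write $q=u_1+\dots+u_R$ with $R=O(\sqrt{\lambda_0})$ and integers $u_i\ge0$ so small that $\|X^{Mq+u_i}-X^{Mq}\|\le1/100$.

Draw $(MR+1)q$ independent strings from $X$. Divide this sequence into $R$ consecutive intervals in two ways, and assign a *target* distribution to each interval.

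- In the first division, the lengths are $Mq+u_1,\dots,Mq+u_R$, and all targets are $A^M$.
- In the second, the lengths are $Mq,\dots,Mq,(M+1)q$, and the targets are $A^M,\dots,A^M,A^{M+1}$.

Consider an interval of length $g$ with target $T$, whose strings concatenate to $x$. Using an independent coin, *accept* it with probability $\min\{1,T(x)/X^g(x)\}$. Each interval is rejected with probability at most $1/100$, and it meets at most two intervals of the other division. By the local lemma, all $2R$ intervals are accepted with probability at least $(3/4)^{2R}$.

Let $Z(x)$ be the probability that all intervals are accepted and that the whole sequence concatenates to $x$. The first division shows that $Z\le A^{MR}$, and the second shows that $Z\le A^{MR+1}$. Since
$$16(MR+1)(4/3)^{2R}\le P\cdot2^{O(\sqrt{\log P})}\le P^{1.1},$$
Lemma 1 proves Claim 1.

CLAIM 2. $|X^{P+1}YX^{P-1}-A|\le O(\lambda^6P^{-3/4})A+[O(2^{-\lambda})]$.

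Let $\sigma=\sqrt P/\lambda^3$ and $\kappa=\kappa_\sigma$. By Lemma 3, up to errors $O(2^{-\lambda})$, the two measures
$$A-X^q=X^PEX^P,\qquad X^{P+1}YX^{P-1}-A=X^{P+1}EX^{P-1}-X^PEX^P$$
have the form $\sum_{u,u'}c(u,u')X^{P+u}EX^{P+u'}$. Their coefficients are, respectively,
$$\kappa(u)\kappa(u')\qquad\text{and}\qquad\kappa(u-1)\kappa(u'+1)-\kappa(u)\kappa(u').$$
These have Euclidean norms at most $\sigma^{-1}$ and $8\sigma^{-2}$.

Group the terms by $u+u'$, which satisfies $|u+u'|\le32\sigma\lambda$. Lemma 4(b) applies to each group with $r=1$, $g=q$, and $k=\lfloor q/(2N_X)\rfloor$. Summing over the $O(\sigma\lambda)$ groups with Cauchy–Schwarz gives
$$|A-X^q|\le O(\lambda^{3/2}\sigma^{-1/2})X^q+[O(2^{-\lambda})],$$
$$|X^{P+1}YX^{P-1}-A|\le O(\lambda^{3/2}\sigma^{-3/2})X^q+[O(2^{-\lambda})].$$
The first inequality implies $X^q\le2A+[O(2^{-\lambda})]$. Inserting this in the second proves Claim 2.

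Since $\lambda^6P^{-3/4}=\lambda^{-1494}$, clipping completes the proof. Q.E.D.

*Proof of Theorem 3.* Let $n$ be large and put $\lambda=\lceil(\log n)^2\rceil$. Let $J$ be the largest integer with $\lambda^{3100\cdot4^J}\le n$. Then $J=(\frac12-o(1))\log\log n$. Define
$$N_0=\lambda^{2200},\qquad\varepsilon_0=\lambda^{-1400},\qquad N_{j+1}=N_j^4\lambda^{115},\qquad\varepsilon_{j+1}=\lambda^{21}\varepsilon_j^4N_j^{-1/2}.$$
By induction,
$$\lambda^{2200\cdot4^j}\le N_j\le\lambda^{2300\cdot4^j-100},\qquad\varepsilon_j\le\lambda^{-(1400+250j)4^j}.$$
Consequently $\varepsilon_j^2N_j\le\lambda^{-60}$ and $\prod_{j\le J}N_j\le n\le2^{\sqrt\lambda}$. We may therefore start from the pair of Lemma 8 and apply Lemma 7 a total of $J$ times. The result is an $(N_J,\varepsilon_J)$-pair $(A_J,B_J)$.

To obtain the words, start with $0^P10^P$ and $0^{P+1}10^{P-1}$. At each step, substitute the two current words for 0 and 1 in the two words given by Lemma 7. The current words always remain distinct rearrangements of each other. The final words $w,w'$ have length at most $\prod_{j\le J}N_j\le n$.

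Step $j$ multiplies the approximation error by at most $N_j$ and adds at most $2^{-\lambda/2}$. Hence $w(X,Y)$ and $w'(X,Y)$ are within $(J+1)n2^{-\lambda/2}$ of $A_J$ and $B_J$, respectively.

By the maximality of $J$, we have $\lambda^{4^J}>n^{1/12400}$, and so $\varepsilon_J\le n^{-J/50}$. Altogether, for large $n$,
$$\|w(X,Y)-w'(X,Y)\|\le n^{-J/50}+2(J+1)n2^{-\lambda/2}\le n^{-(\log\log n)/110}.$$
Q.E.D.

Theorem 3 also applies when $X$ and $Y$ are the laws of the deletion traces of the words 01 and 0. It then recovers, with a smaller constant, the order of the bound of OpenAI (2026) for a fixed deletion probability and success probability $2/3$.

### 3.5. Unknown Distributions

The Lange–Wiehagen algorithm achieves the bound of Proposition 1 without knowing the distribution. Our last theorem shows that, for a guarantee of this kind, the base $1/\alpha$ cannot be reduced. The proof uses a bounded analytic function that is very small on a short arc, in the spirit of Borwein and Erdélyi (1997).

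THEOREM 4. *Fix $0<\alpha<1$. For all sufficiently large $v$ there are distributions $\mathcal D,\mathcal D'$ of full support, depending on $v$, with the following properties. Each chooses a length and then independent uniform letters. The length is one with probability at least $\alpha$, and its mean is $O(v^3)$. Finally,*
$$\|\mathcal D_{x_1\cdots x_v}-\mathcal D'_{x_1\cdots x_{v+1}}\|=O(v^2\alpha^v).$$
*Hence a learner that is not told the distribution has expected convergence stage $\Omega(\alpha^{-v}/v^2)$ in one of the two cases.*

*Proof.* Since the letters are uniform, it suffices to compare the lengths of the examples. Let $G_\omega(z)=\omega z/(1-(1-\omega)z)$ be the generating function of the geometric law with parameter $\omega$. Put
$$\omega=\frac1{16v^2},\qquad\psi=(1-G_\omega)^v=1-\sum_{j\ge1}\psi_jz^j,\qquad d_j=\psi_j/j.$$

If $\operatorname{Re}z\le1+\omega/2$, then $z$ is no farther from 1 than from the pole $1/(1-\omega)$. Hence $|1-G_\omega(z)|\le1/(1-\omega)$ in this half-plane, and so $|\psi|\le2$ and $|1-\psi|\le2v|G_\omega|$ there. Cauchy's estimate and Parseval's identity give
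$$|\psi_j|\le2(1+\omega/2)^{-j},\qquad\sum_j\psi_j^2\le4v^2\omega=\tfrac14.$$
It follows that $\sum_j|d_j|\le1$ and $\sum_jj|d_j|=O(v^2)$.

The function $p(z)=\sum_jd_j(z^j-1)$ satisfies $p(1)=0$ and $zp'(z)=1-\psi(z)$. Since $|\psi(e^{i\theta})|\le(|\theta|/\omega)^v$, integration yields
$$|p(e^{i\theta})-i\theta|\le\alpha^v\qquad\text{for }|\theta|\le\alpha\omega.\tag{10}$$

Let $\omega'=\alpha\omega/v$, and define $c_j>0$ by $\sum_{j\ge1}c_jz^j=(v\ln(1/\alpha)-1)G_{\omega'}(z)$. Let $d_j^+$ and $d_j^-$ be the positive and negative parts of $d_j$.

Under $\mathcal D$, let the length be $1+\sum_jj\xi_j$, where the $\xi_j$ are independent Poisson variables with means $(c_j+d_j^+)/v$. Under $\mathcal D'$, use the means $(c_j+d_j^-)/(v+1)$. In both cases the means are positive and sum to at most $\ln(1/\alpha)$. Thus every length is possible, length one has probability at least $\alpha$, and the mean length is $O(1/\omega')=O(v^3)$.

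The lengths of the examples have the generating functions
$$f(z)=z^v\exp\sum_j(c_j+d_j^+)(z^j-1),\qquad g(z)=z^{v+1}\exp\sum_j(c_j+d_j^-)(z^j-1).$$
We have $f/g=e^{p(z)}/z$. By (10), $|f-g|=O(\alpha^v)$ on the arc $|\theta|\le\alpha\omega$. On the rest of the unit circle, $|G_{\omega'}(e^{i\theta})|\le\pi\omega'/|\theta|\le\pi/v$, so both $|f|$ and $|g|$ are $O(\alpha^v)$.

At $z=1+\omega'/2$ we have $G_{\omega'}(z)\le2$ and $\sum_j|d_j|z^j=O(\log v)$. Hence $f(z)$ and $g(z)$ are at most $e^{O(v)}$. By Markov's inequality, both lengths are $O(v^4)$ except with probability $\alpha^v$. Parseval's identity and Cauchy–Schwarz now bound the distance by $O(v^2\alpha^v)$.

The two languages differ, so the last assertion follows as in the proof of Theorem 1. Q.E.D.

## 4. CONCLUSIONS AND FUTURE DIRECTIONS

Under the uniform distribution, and under every other fixed ambiguous distribution, the time efficient learners for $PAT(k)$ sought by Case *et al.* (1999) do not exist. The obstacle is already present for a single regular pattern, and it remains when the learner may store all its examples. Polynomially many examples do not determine the target.

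Theorem 1 is asymptotic, and our constants make it meaningful only for very large $n$. We have not determined whether $n^{\Theta(\log\log n)}$ is the true order for the uniform distribution. It is also open whether repeated variables make the problem harder still.

The proof uses exact identification, a common distribution for all variables, and highly periodic patterns. It does not exclude efficient approximate learning, efficient learning when the variables have suitably different distributions, or efficient learning of most patterns. These are natural settings in which to continue the search for fast incremental learners.
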